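\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{L_\mathrm{f}}
\newcommand{\Lj}{L_\mathrm{j}}
\newcommand{\Gf}{\mathcal{G}_\mathrm{f}}
\newcommand{\Gj}{\mathcal{G}_\mathrm{j}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{Exact multi-consensus clusters for hybrid multi-agent systems with time-driven jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider scalar agents that interact through one weighted digraph while flowing and through another at jumps. The dwell times are bounded above and away from zero, and the jump gain is below the reciprocal of the largest jump in-degree. With no connectivity assumption, we determine exactly which agents agree asymptotically for all jump times. The answer is given by the smallest subspace that is invariant under both Laplacians and contains the kernel of their sum. This subspace is exponentially stable for all such jump sequences, and for almost all of them no smaller subspace is attractive. Its clusters can be much coarser than the almost equitable partition proposed by Cristofaro and Mattioni. That partition is shown to describe instead the agreements that survive small time-varying nonlinear perturbations of the couplings. We also characterize the jump sequences that create no further agreement in any such network, and show that the spectral gain conditions proposed earlier do not guarantee stability. Two examples illustrate the results.
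\end{abstract}

\begin{keyword}
Multi-agent systems; Hybrid systems; Multi-consensus; Invariant subspaces; Almost equitable partitions.
\end{keyword}

\end{frontmatter}

\section{Introduction}

When the communication digraph of a multi-agent system has no spanning tree, diffusive coupling cannot bring all agents to one value. The network splits into clusters, a behavior known as \emph{multi-consensus}, and the basic problem is to read the clusters from the graph. For a fixed graph in continuous time, the limits lie in the kernel of the Laplacian, whose structure is known \citep{agaev,caughman}. \citet{monaco} related the clusters to almost equitable partitions (AEPs), and \citet{ma} characterized the clusters that persist for all edge weights. Under switching, agents influenced by several leaders approach the convex hull of the leaders \citep{cao} but need not converge, so a kernel no longer describes their behavior. The cluster consensus criteria for switching graphs in \citet{han13,han15} and \citet{shang} start from a prescribed partition and assume \emph{inter-cluster common influence}, which is an equitability condition.

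\citet{cm21} studied hybrid networks with a flow graph and a different jump graph, and a later paper treats linear hybrid agents over one fixed graph \citep{cm22}. The main result of the first paper (its Theorems 1--3) associates the clusters with the coarsest AEP $\pi^\star$ common to the two graphs, and states that the corresponding subspace is asymptotically stable under spectral conditions on the jump gain $\alpha$. The convergence proof is given for periodic jumps and outlined for aperiodic ones. The argument shows that agreement inside the cells of $\pi^\star$ is preserved. It does not show that different cells stay apart, and in fact they need not.

Here we obtain a necessary and sufficient description of the clusters. We allow arbitrary weighted digraphs, with Laplacians $\Lf$ and $\Lj$, and arbitrary dwell times in a compact interval of $(0,\infty)$. We assume $\alpha d_\mathrm{j}<1$, where $d_\mathrm{j}$ is the largest in-degree of the jump graph. The contributions are the following.
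\begin{itemize}
\item The smallest subspace $\cK$ that contains $\ker(\Lf+\Lj)$ and is invariant under $\Lf$ and $\Lj$ is exponentially stable, uniformly in the jump times. For almost every jump sequence it is the smallest attractive subspace, so it gives the exact clusters (Theorem~\ref{th:main}). There may be five clusters while $\pi^\star$ has arbitrarily many cells.
\item Any further agreement forces an asymptotic analytic relation among $\max\{1,c-1\}$ consecutive dwell times, where $c$ is the size of the common part of the union graph. This number is optimal for weighted graphs (Theorem~\ref{th:window}). A jump sequence creates no further agreement in any weighted network if and only if it satisfies no exponential-polynomial relation (Theorem~\ref{th:rich}).
\item The partition $\pi^\star$ describes exactly the agreements that survive small time-varying nonlinear perturbations of the couplings (Theorem~\ref{th:nonlinear}).
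\item If $\alpha d_\mathrm{j}>1$, copies of the jump graph can be placed in a larger network that diverges under periodic jumps (Theorem~\ref{th:gain}). It follows that the spectral conditions of \citet{cm21} are not sufficient for stability.
\end{itemize}

Several tools are borrowed. The contraction estimate is the usual one for products of stochastic matrices \citep{jadbabaie,moreau}. Smallest common invariant subspaces are familiar from switched systems \citep{sun} and probabilistic automata \citep{tzeng}. Proposition~\ref{prop:generic} adapts the idea of universal inputs \citep{sontag,sussmann}, and the embedding of signed dynamics into stochastic ones goes back to \citet{turakainen}. Theorem~\ref{th:nonlinear} is an asymptotic counterpart of the equivalence between robust synchrony and balanced partitions \citep{stewart}.

Section~\ref{sec:review} collects facts on digraphs. Sections~\ref{sec:model} and~\ref{sec:problem} present the model and the problem. The theorems are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} concludes.

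\medskip
\emph{Notations.} $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathrm{dist}$ is the corresponding distance. The coordinate vectors are $e_v$, and $\otimes$ is the Kronecker product. Matrix inequalities are entrywise. A matrix is stochastic if it is nonnegative with unit row sums. For a subspace $\cS$, $A^{-1}\cS$ is its preimage under $A$, which may be singular.

\section{Review on digraphs and continuous-time networks}\label{sec:review}

\subsection{Laplacians, reaches and almost equitable partitions}

A weighted digraph on a set $\cV$ of $N$ nodes is given by a matrix $W\geq0$ with zero diagonal. If $W_{vw}>0$, there is an edge from $w$ to $v$, and $w$ is a \emph{neighbor} of $v$. The graph is unweighted if all edges have weight one. The in-degree of $v$ is $\sum_wW_{vw}$, and the Laplacian is defined by $(Lx)_v=\sum_wW_{vw}(x_v-x_w)$.

Consider for each node the set of nodes reachable from it, itself included. The maximal such sets $\mathcal{R}_1,\dots,\mathcal{R}_\mu$ are the \emph{reaches}. The \emph{exclusive part} $\cH_i$ consists of the nodes of $\mathcal{R}_i$ that lie in no other reach. The remaining nodes form the \emph{common part} $\cC$, and $c=|\cC|$. A node $r_i$ whose reachable set is $\mathcal{R}_i$ belongs to $\cH_i$, and so does every neighbor of a node of $\cH_i$.

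For a partition $\pi$ of $\cV$, let $\cP(\pi)$ be the space of vectors that are constant on its cells. We write $\pi\preceq\pi'$ if $\pi$ is finer than $\pi'$, that is, if $\cP(\pi')\subseteq\cP(\pi)$.

\begin{defi}
A partition is \emph{almost equitable} if, for any two distinct cells $\rho$ and $\rho'$, the sum $\sum_{w\in\rho'}W_{vw}$ is the same for all $v\in\rho$.
\end{defi}

Applying $L$ to the indicator vectors of the cells shows that this is equivalent to $L\cP(\pi)\subseteq\cP(\pi)$.

\subsection{Multi-consensus in continuous time}

For $u\in\R^\mu$, set
\[
\cU_u=\{x\in\R^N:\ x_v=u_i\text{ for all }v\in\cH_i,\ i=1,\dots,\mu\}.
\]
Thus $\cU_0$ is a subspace of dimension $c$. We use the following known facts \citep{agaev,caughman}.

\begin{prop}\label{prop:kernel}
There is a stochastic $N\times\mu$ matrix $Z$ whose columns form a basis of $\ker L$, with $Z_{vi}=1$ if and only if $v\in\cH_i$. The eigenvalues of the principal submatrix of $L$ indexed by $\cC$ have positive real parts. In particular, $Zu\in\cU_u$, and $e^{-tL}y\to Zu$ as $t\to\infty$ for every $y\in\cU_u$.
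\end{prop}

\section{Hybrid multi-agent systems}\label{sec:model}

Let the flow graph $\Gf$ and the jump graph $\Gj$ be weighted digraphs on $\cV$. For $q\in\{\mathrm{f},\mathrm{j}\}$, denote by $W^q$, $L_q$ and $d_q$ the weight matrix, the Laplacian and the largest in-degree. Given a gain $\alpha>0$ and times $0=t_0<t_1<\cdots$, the agents obey
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=-\Lf x &&\text{between jumps},\\
x^+&=Jx,\quad J:=I-\alpha\Lj, &&\text{at }t_1,t_2,\dots
\end{aligned}
\end{equation}
As in \citet{goebel}, $x(t,k)$ is the state at time $t\in[t_k,t_{k+1}]$ after $k$ jumps, and $x_0=x(0,0)$. Limits and limit points refer to $t+k\to\infty$. The dwell times are $\tau_k=t_{k+1}-t_k$, and $0<\tau_{\min}<\tau_{\max}<\infty$ are fixed.

\begin{defi}
The sequence $\tau=(\tau_k)_{k\geq0}$ is \emph{admissible} if all its terms lie in $[\tau_{\min},\tau_{\max}]$. The network $(\Gf,\Gj,\alpha)$ is \emph{admissible} if $\alpha d_\mathrm{j}<1$.
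\end{defi}

The \emph{pre-jump states} $y_k=x(t_{k+1},k)$ satisfy
\begin{equation}\label{eq:prejump}
y_{k+1}=A_{\tau_{k+1}}y_k,\qquad A_s:=e^{-s\Lf}J\quad(s\in\R).
\end{equation}

From now on, $\cH_i$, $\cC$, $c$, $Z$ and $\cU_u$ refer to the \emph{union graph}, whose Laplacian is $L=\Lf+\Lj$. Both $\Lf$ and $\Lj$ map $\cU_u$ into $\cU_0$, so flows and jumps preserve $\cU_u$. We call a subspace \emph{invariant} if it is invariant under both $\Lf$ and $\Lj$.

The one-cell partition is always almost equitable, so the coarsest common AEP needs a normalization. In accordance with Theorem~2 of \citet{cm21}, let $\pi^\star$ be the coarsest AEP of both graphs that has every $\cH_i$ as a cell. It exists: splitting $\cC$ into singletons gives one such partition, and the finest common coarsening of two of them is another, because an intersection of invariant subspaces is invariant.

\section{The hybrid multi-consensus problem}\label{sec:problem}

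\begin{defi}
Agents $v$ and $w$ \emph{agree under $\tau$} if $x_v-x_w\to0$ for every initial state. The classes of this equivalence relation form the \emph{cluster partition} $\pi_\tau$.
\end{defi}

The problem is to determine $\pi_\tau$ and the smallest subspace that attracts all solutions. We begin with a contraction estimate. It is stated with variable weights for use in Theorem~\ref{th:nonlinear}; elsewhere $\varepsilon=0$.

\begin{prop}\label{prop:contract}
Let $0\leq\varepsilon<1$ and $(1+\varepsilon)\alpha d_\mathrm{j}<1$. In \eqref{eq:sys}, let each edge weight be multiplied by a time-dependent factor in $[1-\varepsilon,1+\varepsilon]$, continuous during flows. There are $C>0$ and $\lambda\in(0,1)$, independent of these factors and of the admissible sequence, such that the following hold for every solution.
\begin{itemize}
\item[(i)] There is $u\in\R^\mu$ with $\|u\|\leq\|x_0\|$ and $|x_v(t,k)-u_i|\leq C\lambda^k\|x_0\|$ for all $i$ and $v\in\cH_i$.
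\item[(ii)] If $u=0$, then $\|x(t,k)\|\leq C\lambda^k\|x_0\|$.
\end{itemize}
\end{prop}

\begin{proof}
The transition matrix of a flow of length $s$ is stochastic and is at least
\[
e^{-(1+\varepsilon)d_\mathrm{f}s}\big(I+(1-\varepsilon)sW^\mathrm{f}\big).
\]
To see this, add $(1+\varepsilon)d_\mathrm{f}I$ to the generator, which makes it nonnegative, and keep two terms of the Peano--Baker series. Each jump matrix is stochastic and is at least $(1-(1+\varepsilon)\alpha d_\mathrm{j})I+(1-\varepsilon)\alpha W^\mathrm{j}$. Hence, for a fixed $\delta\in(0,1)$, the matrix of one flow followed by one jump has entries at least $\delta$ on the diagonal and on every edge of the union graph. A product $\Phi$ of $N$ such matrices therefore satisfies
\begin{equation}\label{eq:eta}
\Phi_{vr_i}\geq\eta:=\delta^N\qquad\text{for all }v\in\mathcal{R}_i.
\end{equation}

The nodes of $\cH_i$ evolve autonomously. Their minimum is nondecreasing and their maximum is nonincreasing. By \eqref{eq:eta}, the gap between the two is multiplied by at most $1-\eta$ every $N$ jumps. This proves (i).

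Let $u=0$. After $mN$ jumps, the states outside $\cC$ are at most $2(1-\eta)^m\|x_0\|$ in modulus. Let $b_m$ be the largest modulus on $\cC$ just after that jump. Every node lies in a reach, so \eqref{eq:eta} gives
\[
b_{m+1}\leq(1-\eta)b_m+2(1-\eta)^m\|x_0\|.
\]
Thus $b_m\leq(1+2m)(1-\eta)^{m-1}\|x_0\|$. Since $\|x\|$ never increases, (ii) follows.
\end{proof}

We call $u$ the \emph{reach values} of the solution. Every $u$ occurs, as the initial state $Zu$ shows. Solutions are bounded, and their limit points lie in $\cU_u$. Since $t\leq(k+1)\tau_{\max}$, exponential decay in $k$ is also exponential decay in $t+k$.

To describe the role of the jump times, call \emph{exponential polynomial} in $\ell$ variables a finite sum of products
\begin{equation}\label{eq:product}
\prod_{r=1}^{\ell}h_r^\top e^{\sigma_rF_r}b_r,
\end{equation}
with real square matrices $F_r$ and real vectors $h_r,b_r$. These functions are real analytic and form an algebra.

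\begin{defi}
An admissible sequence \emph{satisfies the relation} $f$ if
\[
f(\tau_{k+1},\dots,\tau_{k+\ell})\to0\qquad\text{as }k\to\infty.
\]
It is \emph{rich} if this holds for no nonzero exponential polynomial $f$, in any number of variables.
\end{defi}

\begin{remark}\label{rem:ae}
Independent dwell times with a common law of infinite support $\Sigma\subseteq[\tau_{\min},\tau_{\max}]$ are almost surely rich. Indeed, with probability one, every point of every $\Sigma^\ell$ is a limit point of blocks of consecutive dwell times. An analytic function that vanishes on $\Sigma^\ell$ is zero, by the identity theorem applied to one variable at a time. In particular, almost every admissible sequence is rich, for the product of the uniform measures.
\end{remark}

\section{Main result}\label{sec:main}

We first identify the clusters, then study the exceptional jump sequences, and finally vary the coupling rules.

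\subsection{The exact multi-consensus clusters}

Let $\cK(u)$ be the smallest invariant subspace containing $Zu$, and let $\cK=\sum_u\cK(u)$. Equivalently, $\cK$ is the limit of the increasing sequence
\begin{equation}\label{eq:algorithm}
\cK_0=\ker(\Lf+\Lj),\qquad\cK_{m+1}=\cK_m+\Lf\cK_m+\Lj\cK_m.
\end{equation}
Define the partition $\pi^\sharp$ by placing $v$ and $w$ in the same cell when $z_v=z_w$ for all $z\in\cK$. Both $\cK$ and $\pi^\sharp$ depend on the two graphs only.

An invariant subspace is closed and is preserved by $e^{-tL}$. Proposition~\ref{prop:kernel} therefore gives
\begin{equation}\label{eq:minimal}
\cS\text{ invariant},\quad\cS\cap\cU_u\neq\emptyset\quad\Longrightarrow\quad\cK(u)\subseteq\cS.
\end{equation}
The following result reaches the same conclusion without assuming invariance.

\begin{prop}\label{prop:generic}
Fix an admissible network, a subspace $\cS\subseteq\R^N$ and an integer $\ell\geq\max\{1,\dim\cS\}$. There is a nonzero exponential polynomial $f$ in $\ell$ variables with the following property. Let $\tau$ be admissible, and consider a solution with reach values $u$ whose pre-jump states have all their limit points in $\cS$. Then either $\cK(u)\subseteq\cS$, or $\tau$ satisfies the relation $f$.
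\end{prop}

\begin{proof}
For $\sigma\in\R^m$, define
\[
O(\sigma)=\{y\in\cS:\ A_{\sigma_r}\cdots A_{\sigma_1}y\in\cS\text{ for }r=1,\dots,m\},
\]
and let $n_m=\min_{\sigma\in\R^m}\dim O(\sigma)$. Then $\dim\cS=n_0\geq n_1\geq\cdots$. The space $O(\sigma)$ is the kernel of a matrix whose entries are exponential polynomials. Let $f_m$ be a minor of this matrix that is not identically zero and has the largest possible order, with $f_m=1$ if the matrix is zero. Then $\dim O(\sigma)=n_m$ on the open dense set where $f_m\neq0$.

We claim that $n_{m+1}=n_m$ implies $n_{m+2}=n_{m+1}$. For $\sigma$ in an open dense subset of $\R^{m+2}$, the nested spaces $O(\sigma_2,\dots,\sigma_{m+2})$ and $O(\sigma_2,\dots,\sigma_{m+1})$ have the same dimension, so they coincide. The identity
\[
O(\sigma_1,\dots,\sigma_r)=\cS\cap A_{\sigma_1}^{-1}O(\sigma_2,\dots,\sigma_r)
\]
then gives $O(\sigma_1,\dots,\sigma_{m+2})=O(\sigma_1,\dots,\sigma_{m+1})$ on that set, which proves the claim. Thus $n_m$ decreases strictly until it becomes constant, and $n_m=n_\ell$ for all $m\geq\ell$.

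Take $f=f_\ell$ and suppose that $\tau$ does not satisfy the relation $f$. By compactness, along a subsequence of indices $k$,
\[
(\tau_{k+1},\dots,\tau_{k+\ell})\to\sigma,\qquad f(\sigma)\neq0,\qquad y_k\to y\in\cU_u.
\]
By \eqref{eq:prejump}, each $A_{\sigma_r}\cdots A_{\sigma_1}y$ is a limit point of pre-jump states. Hence $y\in O(\sigma)$. For \emph{every} continuation $\sigma'\in\R^m$, the space $O(\sigma,\sigma')$ is contained in $O(\sigma)$ and has dimension at least $n_{\ell+m}=n_\ell$. It is therefore equal to $O(\sigma)$.

Put $\xi=A_{\sigma_\ell}\cdots A_{\sigma_1}y\in\cU_u$. We have shown that
\[
\operatorname{span}\{A_{\sigma'_m}\cdots A_{\sigma'_1}\xi:\ m\geq1,\ \sigma'\in\R^m\}\subseteq\cS.
\]
This span is preserved by $J=A_0$, and by every $e^{-s\Lf}$ because $e^{-s\Lf}A_{s'}=A_{s+s'}$. It is thus invariant. It contains $J\xi\in\cU_u$, so it contains $\cK(u)$ by \eqref{eq:minimal}.
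\end{proof}

\begin{theorem}\label{th:main}
Consider the hybrid system \eqref{eq:sys} over an admissible network.
\begin{itemize}
\item[(i)] For every admissible $\tau$, a solution with reach values $u$ converges exponentially to $\cK(u)$. Moreover, with $C$ and $\lambda$ as in Proposition~\ref{prop:contract},
\begin{equation}\label{eq:ges}
\mathrm{dist}(x(t,k),\cK)\leq2C\lambda^k\,\mathrm{dist}(x_0,\cK).
\end{equation}
In particular, $\pi^\sharp\preceq\pi_\tau$.
\item[(ii)] For every rich $\tau$, hence for almost every admissible $\tau$, the limit points of each solution span exactly $\cK(u)$. Consequently, $\cK$ is the smallest subspace that attracts all solutions, and $\pi_\tau=\pi^\sharp$.
\item[(iii)] One has $\cK\subseteq\cP(\pi^\sharp)\subseteq\cP(\pi^\star)$. The equality $\pi^\sharp=\pi^\star$ holds if and only if $\pi^\sharp$ is almost equitable for both graphs.
\end{itemize}
Thus two agents agree under all admissible sequences if and only if they lie in the same cell of $\pi^\sharp$.
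\end{theorem}

\begin{proof}
(i) Let $\bar x$ be the solution from $Zu$ with the same jump times. It stays in $\cK(u)\cap\cU_u$. The difference $x-\bar x$ has zero reach values, and $\|Zu\|\leq\|u\|\leq\|x_0\|$. Proposition~\ref{prop:contract} gives
\begin{equation}\label{eq:track}
\|x(t,k)-\bar x(t,k)\|\leq2C\lambda^k\|x_0\|.
\end{equation}
Now let $z$ be a point of $\cK$ nearest to $x_0$. The solution from $z$ stays in $\cK$, so applying \eqref{eq:track} to the solution from $x_0-z$ yields \eqref{eq:ges}.

(ii) Let $\cS$ be the span of the limit points. Part (i) gives $\cS\subseteq\cK(u)$, and Proposition~\ref{prop:generic} gives the reverse inclusion. A subspace that attracts all solutions contains all their limit points, hence every $\cK(u)$, hence $\cK$. Applying this to the hyperplanes $\{x_v=x_w\}$ gives $\pi_\tau=\pi^\sharp$.

(iii) The subspace $\cP(\pi^\star)$ is invariant and meets every $\cU_u$. By \eqref{eq:minimal} it contains $\cK$, so $\pi^\star\preceq\pi^\sharp$. In particular, each $\cH_i$ lies within a cell of $\pi^\sharp$. It is a whole cell, since the $i$th column of $Z$ belongs to $\cK$ and equals one exactly on $\cH_i$. If $\pi^\sharp$ is a common AEP, the definition of $\pi^\star$ now gives $\pi^\sharp\preceq\pi^\star$. The converse is immediate.
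\end{proof}

\begin{remark}
The partition $\pi^\sharp$ can be computed in $O(N^3)$ arithmetic operations. In \eqref{eq:algorithm}, keep a basis in echelon form, multiply each new basis vector by $\Lf$ and $\Lj$, and reduce the two products. There are at most $N$ basis vectors, and each costs $O(N^2)$ operations.
\end{remark}

\begin{cor}
For an admissible network and any admissible $\tau$, a solution with reach values $u$ converges to a point if and only if $\Lf Zu=0$. Its limit is then $Zu$.
\end{cor}

\begin{proof}
If $\Lf Zu=0$, then also $\Lj Zu=0$, and $\bar x$ in \eqref{eq:track} is constant. Conversely, a limit $z\in\cU_u$ satisfies $Jz=z$ and $e^{-s\Lf}z=z$ for $0\leq s\leq\tau_{\min}$. Hence $\Lf z=\Lj z=0$, and $z=Zu$.
\end{proof}

\subsection{Jump sequences that merge clusters}

A particular sequence may merge cells of $\pi^\sharp$. The next result determines how many consecutive dwell times must be examined to rule this out.

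\begin{theorem}\label{th:window}
Consider an admissible network and let $\ell=\max\{1,c-1\}$. There is a nonzero exponential polynomial $f$ in $\ell$ variables such that every admissible $\tau$ with $\pi_\tau\neq\pi^\sharp$ satisfies the relation $f$. In particular, for each $p\geq\ell$, almost every admissible sequence with $\tau_{k+p}=\tau_k$ for all $k$ has $\pi_\tau=\pi^\sharp$.

The bound is optimal. For every $c\geq3$ there is an admissible weighted network, with $c+2$ agents and a common part of size $c$, for which $\pi_\tau\neq\pi^\sharp$ for every admissible sequence of period $c-2$.
\end{theorem}

\begin{proof}
Fix $v,w$ in different cells of $\pi^\sharp$. Choose $u$ such that $z_v\neq z_w$ for some $z\in\cK(u)$. Since $\cK(u)\subseteq\R Zu+\cU_0$, we have $\dim\cK(u)\leq c+1$. The space
\[
\cS_0=\{y\in\cK(u):\ (e^{s\Lf}y)_v=(e^{s\Lf}y)_w\text{ for all }s\in\R\}
\]
is a proper $\Lf$-invariant subspace of $\cK(u)$, so $\dim\cS_0\leq c$. Put $\cS=\cS_0\cap J^{-1}\cS_0$.

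Suppose that $v$ and $w$ agree under $\tau$. Let $y$ be a limit point of the pre-jump states of the solution from $Zu$. For $0\leq s\leq\tau_{\min}$, both $e^{s\Lf}y$ and $e^{-s\Lf}Jy$ are limit points of that solution, so each has equal $v$ and $w$ coordinates. By analyticity this holds for all $s$, and $y\in\cS\cap\cU_u$.

If $\cS_0$ were $J$-invariant, \eqref{eq:minimal} would give $\cK(u)\subseteq\cS_0$, which is false. Hence $\dim\cS\leq c-1$. As $\cK(u)\not\subseteq\cS$, Proposition~\ref{prop:generic} shows that $\tau$ satisfies a nonzero relation $f_{vw}$ in $\ell$ variables that does not depend on $\tau$.

Let $f$ be the product of the $f_{vw}$ over all such pairs that agree under some admissible sequence. It is nonzero by analyticity. Its factors are bounded on $[\tau_{\min},\tau_{\max}]^\ell$, so it has the required property. A sequence of period $p\geq\ell$ that satisfies this relation has $f(\tau_1,\dots,\tau_\ell)=0$, and this equation defines a null set in $\R^p$.

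\smallskip
For optimality, put $p=c-2$ and $\alpha=1$. Two nodes $o$ and $o'$ have no neighbors. A node $\nu$ has the flow neighbor $o$, with weight $1$, and the jump neighbor $o'$, with weight $1/2$. Nodes $0,1,\dots,p$ have no flow neighbors. Their states, written $z_0,\dots,z_p$, jump according to
\begin{align*}
z_0^+&=\frac{x_\nu+z_0+\dots+z_p}{p+2},\\
z_i^+&=z_0^++\beta(z_{i+1}-z_0)+\beta^{p+1-i}(z_0^+-z_0),\qquad i=1,\dots,p,
\end{align*}
where $z_{p+1}:=z_0$. For small $\beta>0$, each right-hand side is a convex combination of $x_\nu,z_0,\dots,z_p$ with positive coefficients. The network is therefore admissible, and its common part is $\{\nu,0,\dots,p\}$.

Let $[k]$ indicate the value after $k$ jumps. The differences $\Delta_i=z_i-z_0$ obey
\begin{equation}\label{eq:register}
\Delta_i[k]=\beta\Delta_{i+1}[k-1]+\beta^{p+1-i}\big(z_0[k]-z_0[k-1]\big),\qquad\Delta_{p+1}=0.
\end{equation}
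Iterating and telescoping gives
\[
\Delta_1[k]=\beta^p\big(z_0[k]-z_0[k-p]\big),\qquad k\geq p.
\]
If $\tau$ has period $m$, a solution and its shift by $m$ jumps solve the same system and have the same reach values. Proposition~\ref{prop:contract} then gives $z_0[k]-z_0[k-m]\to0$. Thus nodes $0$ and $1$ agree under every sequence of period $p$.

Suppose that they also agreed under a nonconstant sequence of period $p+1$. Then both $z_0[k]-z_0[k-p]$ and $z_0[k]-z_0[k-p-1]$ would tend to zero, and so would $z_0[k]-z_0[k-1]$. By \eqref{eq:register}, all $\Delta_i$ would tend to zero. The equation for $z_0^+$ would then give $q_k-q_{k-1}\to0$, where $q_k=x_\nu(t_{k+1},k)$. For the initial values $x_o=x_\nu=0$ and $x_{o'}=1$, however,
\[
q_k\in[0,1],\qquad e^{-\tau_k}=\frac{2q_k}{1+q_{k-1}}.
\]
This forces $\tau_k-\tau_{k-1}\to0$, a contradiction. By Theorem~\ref{th:main}(i), nodes $0$ and $1$ lie in different cells of $\pi^\sharp$.
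\end{proof}

Conversely, every relation among the dwell times merges two cells in some network.

\begin{theorem}\label{th:rich}
An admissible sequence $\tau$ has $\pi_\tau=\pi^\sharp$ for every admissible weighted network if and only if it is rich.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}(ii). For necessity, let $\tau$ satisfy a nonzero relation $f$ in $\ell$ variables. We build a linear hybrid system that evaluates $f$, and then embed it in a network.

Suppose first that $f$ is a single product \eqref{eq:product}. For $\kappa,\beta>0$, consider the following cascade, with a constant scalar input $\Delta_0$ and a scalar output $\omega$:
\begin{gather*}
\dot\zeta_r=(F_r-\kappa I)\zeta_r\quad(1\leq r\leq\ell),\qquad\dot\omega=-\kappa\omega,\\
\zeta_1^+=\beta b_1\Delta_0,\qquad\zeta_{r+1}^+=\beta b_{r+1}h_r^\top\zeta_r\quad(r<\ell),\qquad\omega^+=\beta h_\ell^\top\zeta_\ell.
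\end{gather*}
For general $f$, use one cascade for each product, all with the same input, and add their contributions to $\omega^+$. Whatever the initial state, the output just after the jump at $t_{k+\ell+1}$ is
\begin{equation}\label{eq:output}
\omega=\beta^{\ell+1}e^{-\kappa(\tau_{k+1}+\dots+\tau_{k+\ell})}f(\tau_{k+1},\dots,\tau_{k+\ell})\,\Delta_0.
\end{equation}
Collect all scalar variables in $\Delta=(\Delta_0,\dots,\Delta_n)^\top$, with $\Delta_n=\omega$. The system takes the form
\begin{equation}\label{eq:cascade}
\dot\Delta=(F-\kappa D)\Delta,\qquad\Delta^+=(I-D+\beta B)\Delta,
\end{equation}
where $D=\operatorname{diag}(0,1,\dots,1)$. The matrices $F$ and $B$ have zero first row and do not depend on $\kappa$ or $\beta$.

Take $N=2n+2$ agents, labeled $(i,\pm)$ for $0\leq i\leq n$. Define $L_0$ by $(L_0x)_v=0$ for $v=(0,\pm)$, and $(L_0x)_v=x_v-\frac1N\sum_wx_w$ otherwise. Set $\alpha=1$ and
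\[
\Lf=\kappa L_0-F\otimes R,\qquad\Lj=L_0-\beta B\otimes R,\qquad
R=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Both matrices have zero row sums, and their rows $(0,\pm)$ vanish. For large $\kappa$ and small $\beta$, the off-diagonal entries in all other rows are negative, and the diagonal entries of $\Lj$ are less than one. They are thus the Laplacians of an admissible network.

Since $(1,-1)R=(1,-1)$, the differences $\Delta_i=x_{(i,+)}-x_{(i,-)}$ obey \eqref{eq:cascade}. By \eqref{eq:output}, and because $|\omega|$ does not increase during flows, the agents $(n,+)$ and $(n,-)$ agree under $\tau$. On the other hand, $f$ is nonzero at some point of $[\tau_{\min},\tau_{\max}]^\ell$. By \eqref{eq:output} again, these agents do not agree under the periodic repetition of that block. They therefore lie in different cells of $\pi^\sharp$.
\end{proof}

\subsection{Convergence under nonlinear couplings and larger gains}

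The additional agreements in $\pi^\sharp$, compared with $\pi^\star$, rely on the linear coupling rule. To make this precise, let $\mathcal{F}_\varepsilon$ be the convex set of $C^1$ functions $\phi:\R\to\R$ with $\phi(0)=0$ and $\sup|\phi'-1|<\varepsilon$. For $\phi_k,\psi_k\in\mathcal{F}_\varepsilon$, consider
\begin{equation}\label{eq:nonlinear}
\begin{aligned}
\dot x_v&=\sum_wW^\mathrm{f}_{vw}\,\phi_k(x_w-x_v)&&\text{on }[t_k,t_{k+1}],\\
x_v^+&=x_v+\alpha\sum_wW^\mathrm{j}_{vw}\,\psi_k(x_w-x_v)&&\text{at }t_k,\ k\geq1.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:nonlinear}
Let $0<\varepsilon<1$ and $(1+\varepsilon)\alpha d_\mathrm{j}<1$. For all admissible sequences and all couplings in $\mathcal{F}_\varepsilon$, every solution of \eqref{eq:nonlinear} converges exponentially to $\cP(\pi^\star)$. For some such sequence and couplings, there is a solution along which $x_v-x_w\to0$ only if $v$ and $w$ lie in the same cell of $\pi^\star$.
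\end{theorem}

\begin{proof}
By the integral form of the mean value theorem, the difference of two solutions solves a system covered by Proposition~\ref{prop:contract}. Comparing a solution $x$ with the zero solution shows that it has reach values $u$. Almost equitability and $\phi_k(0)=\psi_k(0)=0$ imply that \eqref{eq:nonlinear} preserves $\cP(\pi^\star)\cap\cU_u$. Comparing $x$ with a solution in this set proves the first claim.

For the second, fix $u$ with distinct entries. By Proposition~\ref{prop:contract}, the powers of $A_{\tau_{\min}}$ tend to zero on $\cU_0$. Hence this matrix has a fixed point $\xi\in\cU_u$ that attracts all of $\cU_u$. Start from the pre-jump state $y_0=\xi$ and use only real analytic couplings.

The states $y_k$ and $y_k^+$, before and after the jump at $t_{k+1}$, are functions of finitely many dwell times and couplings. These parameters range over a convex set, and the dependence is analytic along every segment. Let $\pi_k$ group the nodes whose coordinates in $y_k$ are equal for all parameter values, and define $\pi_k^+$ likewise from $y_k^+$.

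For each of these partitions, some single choice of parameters gives different values to all different cells. Indeed, suppose that two functions are analytic along segments and that each is nonzero somewhere. Their product is then nonzero somewhere on the segment joining those two points, and we may iterate over the pairs of cells.

Next, $\pi_{k+1}\preceq\pi_k^+\preceq\pi_k$. For the first relation, an equality of coordinates that holds for all $\tau_{k+1}\in[\tau_{\min},\tau_{\max}]$ extends analytically to $\tau_{k+1}=0$. For the second, take $\psi_{k+1}(s)=as$. An equality that holds for all $a$ near $1$ extends to $a=0$. Hence $\pi_k=\pi_k^+=\pi_{k+1}=:\pi$ for some $k$.

Choose parameters for which $z=y_k$ has different values on different cells of $\pi$. If $v$ and $v'$ lie in the same cell, the equality $\pi_k^+=\pi$ gives
\begin{equation}\label{eq:balance}
\sum_w\big(W^\mathrm{j}_{vw}-W^\mathrm{j}_{v'w}\big)\psi(z_w-z_v)=0
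\end{equation}
for all analytic $\psi\in\mathcal{F}_\varepsilon$. Let $\rho$ be another cell. Choose a polynomial $P$ such that $P(z_w-z_v)$ is one for $w\in\rho$ and zero otherwise; in particular $P(0)=0$. Apply \eqref{eq:balance} to $\psi(s)=s$ and to $\psi(s)=s+\delta P(s)e^{-s^2}$ with small $\delta>0$, and subtract. We obtain $\sum_{w\in\rho}(W^\mathrm{j}_{vw}-W^\mathrm{j}_{v'w})=0$, so $\pi$ is an AEP of $\Gj$.

Now choose instead $z=y_k^+$ with different values on different cells. Since $\pi_{k+1}=\pi$, analyticity shows that $x_v-x_{v'}$ vanishes throughout the next flow, for every analytic coupling. Its initial derivative gives \eqref{eq:balance} with $W^\mathrm{f}$ in place of $W^\mathrm{j}$. Thus $\pi$ is also an AEP of $\Gf$.

Since all these states lie in $\cU_u$, each $\cH_i$ is contained in a cell of $\pi$, and these cells are distinct. The nodes of $\cH_i$ have no neighbors outside their cell. By almost equitability, the same holds for every node of that cell. A node of $\cC$ is reachable from two exclusive parts, so it cannot belong to the cell. Each $\cH_i$ is therefore a cell of $\pi$, and $\pi\preceq\pi^\star$.

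We have found a finite block of dwell times and couplings that takes $\xi$ to a state $z$ with $z_v\neq z_w$ whenever $v$ and $w$ lie in different cells of $\pi^\star$. Start in $\cU_u$ and alternate this block with stretches of linear coupling and dwell time $\tau_{\min}$. Make the $m$th stretch long enough to bring the pre-jump state within $1/m$ of $\xi$. By continuity, $z$ is a limit point of the resulting solution.
\end{proof}

It remains to explain the assumption $\alpha d_\mathrm{j}<1$. Equality can already prevent convergence: two agents with no flow edges may exchange their states at every jump. Above the threshold, every jump graph can be destabilized in the following sense.

\begin{theorem}\label{th:gain}
Let $\mathcal{G}$ be a weighted digraph with largest in-degree $d$, let $\alpha d>1$, and let $T>0$. There is a network whose jump graph consists of disjoint copies of $\mathcal{G}$ and isolated nodes, and whose flow graph is unweighted and has a spanning tree, with the following property. For $\tau_k\equiv T$, the difference between two agents grows exponentially along some solution of \eqref{eq:sys}.
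\end{theorem}

\begin{proof}
Write $\alpha d=1+\gamma$ with $\gamma>0$. For a large integer $m$, put $r=m^3$ and $n=\lfloor T(m^3-m^2)\rfloor$. Take $r$ copies of $\mathcal{G}$. Let $\cV_0$ consist of the $r$ copies of a fixed node of in-degree $d$, and let $\cV_n$ consist of all other nodes of the copies. Add a node $o$ and layers $\cV_1,\dots,\cV_{n-1}$ of $r$ nodes each, all isolated in the jump graph. The only flow neighbor of a node of $\cV_0$ is $o$. For $i\geq1$, the flow neighbors of a node of $\cV_i$ are all nodes of $\cV_{i-1}$. Every node is reachable from $o$ in the flow graph, and $K:=\|J\|=1+2\gamma$.

Consider states in which $x_o=0$ and all copies of $\mathcal{G}$ carry the same vector. Flows and jumps preserve this class. Let $a$ be the common value on $\cV_0$, and assume $a>0$.

The matrix $e^{-t\Lf}$ is the transition matrix of the Markov chain that moves to each flow neighbor at unit rate. From $\cV_i$, the chain reaches $\cV_0$ at a time $S_i$ that is a sum of $i$ independent exponential variables of mean $1/r$. It then leaves for $o$ at unit rate. The mean of $S_n$ is at most $T(1-1/m)$ and tends to $T$, and its variance is at most $T/m^3$. By Chebyshev's inequality, $\mathbb{P}(S_i>T)\leq\delta_m:=1/(Tm)$ for all $i\leq n$. Hence, for $v\in\cV_i$,
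\[
\big|(e^{-T\Lf}x)_v-q_ia\big|\leq\delta_m\|x\|,\qquad
q_i:=\mathbb{E}\big[e^{-(T-S_i)};\,S_i\leq T\big]\in[0,1].
\]
Moreover, $q_n\to1$ as $m\to\infty$, since $S_n\to T$ in probability and $\delta_m\to0$.

Suppose that $\|x\|\leq2Ka$. Let $x'=Je^{-T\Lf}x$, with value $a'$ on $\cV_0$. The jump neighbors of the nodes of $\cV_0$ lie in $\cV_n$, so
\[
a'\geq\Lambda_ma,\qquad\Lambda_m:=(1+\gamma)(q_n-2K\delta_m)-\gamma e^{-T}.
\]
Also $\|x'\|\leq K(1+2K\delta_m)a$. Since $\Lambda_m\to1+\gamma(1-e^{-T})>1$, we can fix $m$ with $\Lambda_m>1$ and $2K\delta_m\leq1$. Then $\|x'\|\leq2Ka'$, and the estimate can be iterated. Starting from the indicator vector of $\cV_0$, the value on $\cV_0$ after $k$ jumps is at least $\Lambda_m^k$, while $x_o=0$.
\end{proof}

\begin{remark}
Proposition~3 and Theorem~3 of \citet{cm21} assume
\[
\alpha<\frac{2\operatorname{Re}\lambda}{|\lambda|^2}\qquad\text{and}\qquad\alpha<\frac{1}{\operatorname{Re}\lambda}
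\]
for all nonzero eigenvalues $\lambda$ of $\Lj$. Their proof uses that $J$ has a positive diagonal. This is exactly the condition $\alpha d_\mathrm{j}<1$, and it does not follow from the spectral ones.

To see this, take an unweighted graph on six nodes. The node $v$ has neighbors $s_1,\dots,s_4$, each $s_i$ has the neighbor $w$, and $w$ has the neighbor $v$. The Laplacian has characteristic polynomial $\lambda(\lambda-1)^3(\lambda-3)^2$, so the spectral conditions read $\alpha<1/3$, whereas $d=4$. Adding copies and isolated nodes does not change the set of eigenvalues. For $1/4<\alpha<1/3$, Theorem~\ref{th:gain} therefore gives an unweighted network with a single reach that meets the spectral conditions and diverges under periodic jumps.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples are unweighted, and $\alpha$ is any gain with $\alpha d_\mathrm{j}<1$.

\begin{example}
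Let $n\geq2$, and take the nodes $a_1,\dots,a_n$, $b_1,\dots,b_n$, $g_0,\dots,g_n$, $\nu$ and $\nu'$, with the following neighbors.
\begin{center}
\begin{tabular}{lll}
\hline
node & flow neighbors & jump neighbors\\
\hline
$a_1$, $b_1$ & none & none\\
$a_i$, $i\geq2$ & $a_1$ & none\\
$b_i$, $i\geq2$ & $b_1$ & none\\
$\nu$ & $a_1$ & $b_1$\\
$\nu'$ & $b_1$ & $a_1$\\
$g_0$ & $\nu,\nu'$ & $\nu,\nu'$\\
$g_i$, $i\geq1$ & $a_1,\dots,a_i,b_1,\dots,b_i$ & $a_1,\dots,a_i,b_1,\dots,b_i$\\
\hline
\end{tabular}
\end{center}
Here $\cH_1=\{a_1,\dots,a_n\}$ and $\cH_2=\{b_1,\dots,b_n\}$, and $Zu$ equals $(u_1+u_2)/2$ on the common part. With $z=e_\nu-e_{\nu'}$,
\[
\Lf Zu=-\Lj Zu=\tfrac12(u_2-u_1)z,\qquad\Lf z=\Lj z=z.
\]
Thus $\dim\cK=3$ and
\[
\pi^\sharp=\big\{\cH_1,\ \cH_2,\ \{\nu\},\ \{\nu'\},\ \{g_0,\dots,g_n\}\big\}.
\]
This partition is almost equitable for neither graph. Any two nodes of the common part differ in their number of flow neighbors in $\cH_1$ or in $\cH_2$. Hence $\pi^\star$ has $n+5$ cells, although there are only five clusters for every rich sequence, and at most five for any admissible one.
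\end{example}

\begin{example}
Let $N\geq5$. Nodes $1$ and $2$ have no neighbors. Node $3$ has the flow neighbor $1$ and the jump neighbor $2$. Each node $i\geq4$ has the jump neighbor $i-1$ and no flow neighbors. Then $\Lf Zu=\frac12(u_2-u_1)e_3$, and $\Lj e_i=e_i-e_{i+1}$ for $3\leq i<N$. Hence $\cK=\R^N$, and every rich sequence produces $N$ clusters.

If instead $\tau_k\equiv T$, the pre-jump value of $x_3$ converges to
\[
u_1+\frac{\alpha e^{-T}}{1-(1-\alpha)e^{-T}}\,(u_2-u_1),
\]
and $x_4,\dots,x_N$ all converge to this value. For $u_1\neq u_2$ it lies strictly between $u_1$ and $u_2$, while $x_3$ keeps oscillating. There are thus four clusters for every $T$. By Remark~\ref{rem:ae}, drawing the dwell times independently and uniformly from an arbitrarily short interval around $T$ almost surely raises this number to $N$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For dwell times bounded above and away from zero, and for $\alpha d_\mathrm{j}<1$, the agreements that hold for all jump times are determined by the subspace generated from $\ker(\Lf+\Lj)$ by the two Laplacians. This subspace is exponentially stable, and it is the smallest attractive one for every rich sequence. The common almost equitable partition $\pi^\star$ accounts for those agreements that also survive small time-varying nonlinear perturbations. The converse constructions in Theorems~\ref{th:window} and~\ref{th:rich} use real edge weights. We have not determined the optimal number of dwell times, or the exact class of exceptional sequences, when only unweighted graphs are allowed.

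\end{document}
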